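\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Secant Momentum on Nonconvex Functions:\\ All but $O(\epsilon^{-7/4})$ Heavy Ball Iterates Are $\epsilon$-Stationary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Ling, Shi, Li and Wang set the heavy ball momentum from a secant ratio, which is meant to estimate the smallest eigenvalue of a convex quadratic. We determine what this rule does on nonconvex functions, where that justification is absent. We remove its cap and add one safeguard, which is inactive on convex functions. If the gradient and Hessian are Lipschitz and the learning rate is a small constant multiple of $1/L$, then for every $\epsilon$ only $O(\epsilon^{-7/4})$ iterates of the whole infinite run have gradient norm above $\epsilon$. This exponent is optimal even for finding a single $\epsilon$-stationary point. The method uses no restarts, averaging or negative curvature steps, and it neither knows nor estimates the Lipschitz constant of the Hessian. For $\alpha$-H\"older Hessians we show that its worst-case exponent is exactly $(6+\alpha)/(3+\alpha)$.
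\end{abstract}

\section{Introduction}
Consider minimizing a smooth, possibly nonconvex function $f:\RR^d\to\RR$ by the heavy ball (HB) method \cite{polyak},
\begin{equation}\label{hb}
x_{k+1}=x_k-\gamma g_k+\beta_k(x_k-x_{k-1}),\qquad g_k=\nabla f(x_k).
\end{equation}
On a quadratic with extreme eigenvalues $0<\lambda_{\min}\le L$, and for $\gamma\le1/L$, the best constant momentum is $(1-\sqrt{\gamma\lambda_{\min}})^2$. Sun et al.\ \cite{sun} substitute a secant ratio for the unknown eigenvalue:
\begin{equation}\label{original}
\beta_{k+1}=\mathrm{Proj}_{[0,1-\delta]}\big((1-\sqrt{\gamma r_k})^2\big),\qquad r_k=\frac{\|g_k-g_{k-1}\|}{\|x_k-x_{k-1}\|}.
\end{equation}
They use this rule to train neural networks, state rates of the same order as for stochastic gradient descent, and leave acceleration open.

A nonconvex loss has no positive $\lambda_{\min}$ to estimate, and $r_k$ cannot tell negative curvature from positive curvature. Moreover, accelerated nonconvex methods choose their momentum on quite different grounds. They take $1-\beta$ of order $\sqrt\gamma(M\epsilon)^{1/4}$, where $M$ is the Lipschitz constant of the Hessian and $\epsilon$ is the target accuracy \cite{jin,lilin}. Neither number occurs in \eqref{original}. This raises the following question.

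\medskip
\emph{When secant momentum is left running on a nonconvex function, how many of its iterates can have a large gradient?}

\subsection{Contributions}
We study the count
\[
N(\epsilon)=\#\{k\ge1:\|\nabla f(x_k)\|>\epsilon\}.
\]
The usual complexity measure, the time before the first $\epsilon$-stationary iterate, is at most $N(\epsilon)$. Let $L$ be the Lipschitz constant of $\nabla f$ and let $\Delta$ bound the initial gap. We take $\delta=0$ and replace $r_k$ by the larger of $r_k$ and a second secant, computed from function values. On convex functions the larger one is always $r_k$. We prove three results.
\begin{itemize}
\item If the Hessian is $M$-Lipschitz and $\gamma=c_0/L$, where $c_0$ is a small absolute constant, then one run satisfies
\[
N(\epsilon)=O\big(\sqrt{L\Delta}\,\epsilon^{-1}+\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big)\quad\text{for all }\epsilon>0.
\]
The count includes every point at which the method evaluates $f$ or $\nabla f$. To our knowledge, this is the first bound with the optimal exponent on all the queries of an infinite run.
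\item If the Hessian is $\alpha$-H\"older, the worst-case order of $N(\epsilon)$ is exactly $\epsilon^{-(6+\alpha)/(3+\alpha)}$. The lower bound holds in dimension three, and already for the first $\epsilon$-stationary iterate.
\item Neither change to \eqref{original} can simply be dropped. A fixed $\delta>0$ gives order $\epsilon^{-2}$. With $\delta=0$ and no safeguard, the iterates can diverge on a coercive function.
\end{itemize}
All results concern exact gradients. We do not optimize $c_0$.

\subsection{Additional Related Works}
\paragraph{Nonconvex acceleration.} Carmon et al.\ \cite{carmon} and Jin et al.\ \cite{jin} obtain $\epsilon^{-7/4}$, up to logarithms, with negative curvature steps and parameters that depend on $M$ and $\epsilon$. Li and Lin \cite{lilin} remove the logarithms by restarting and averaging. Marumo and Takeda \cite{mt1,mt2} make this approach parameter-free. The exponent $7/4$ is optimal for deterministic first-order methods by Zhou \cite{zhou}, and for randomized ones by Zhang et al.\ \cite{zhang}. For $\alpha$-H\"older Hessians, the restarted HB method of \cite{mt2} finds an averaged $\epsilon$-stationary point with exponent $(4+3\alpha)/(2+2\alpha)$. For $\alpha<1$ this is smaller than our exponent, and our lower bound shows that the difference is a property of the secant rule.

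\paragraph{Methods without restarts.} Okamura et al.\ \cite{okamura} prove the $\epsilon^{-7/4}$ rate for a time average of the HB differential equation, with friction tuned to the horizon. They leave open both discretization and a guarantee for the trajectory itself. We obtain both, but for adaptive rather than constant friction. Hermant et al.\ \cite{hermant} analyze a randomized, continuized Nesterov method. Ushiyama and Sato \cite{us} give two deterministic restart-free methods based on velocity control, one of which estimates $L$ and $M$. These works bound the cost of finding an $\epsilon$-stationary point. Unlike \cite{mt1,mt2} and the second method of \cite{us}, we need an upper bound on $L$.

\paragraph{Heavy ball and secant estimates.} Constant-parameter HB does not accelerate on smooth strongly convex functions \cite{goujaud}; see \cite{verlet} for acceleration under bounds on higher derivatives and on the initial gap. Secant ratios set the step size in \cite{mm}. They set Nesterov's momentum in \cite{nagfree}, where local acceleration is proved under strong convexity.

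\paragraph{Borrowed techniques.} Measuring curvature from function values is standard in backtracking, and is used for HB in \cite{mt2}. Our proofs use the quadratic invariant of the St\"ormer--Verlet scheme \cite{hlw}; Verlet energies are also applied to HB in \cite{verlet}. The cutoff and absorption argument in Lemma~\ref{slow} is modeled on Caccioppoli estimates from elliptic regularity \cite{giusti}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms. For symmetric $H$, we put $|H|=(H^2)^{1/2}$. For $B\succeq0$, we put $\|x\|_B^2=\ip{Bx}{x}$. Intervals of indices consist of integers. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Throughout,
\[
v_k=x_k-x_{k-1},\qquad w_k=g_k-g_{k-1},\qquad a_k=1-\beta_k .
\]
We call $\|v_k\|$ the speed and $a_k$ the friction.

\section{Motivation and Algorithm}
We begin with a heuristic, which the proofs do not rely on. Suppose that the iterates descend a slope $\epsilon$ with friction $1/K$, in units where $\gamma=1$. Their speed is then about $V=K\epsilon$, and $f$ decreases by $K\epsilon^2$ per step. Rule \eqref{original} produces this friction only if $\|w_k\|\approx V/K^2$.

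On a quadratic, $w_k$ itself obeys the HB recursion. The friction therefore damps the signal that produces it, by about $V/K^3$ per step. The variation of an $\alpha$-H\"older Hessian restores about $MV^{1+\alpha}$ per step at most. The two effects balance when
\[
MV^\alpha K^3\approx1,\qquad\text{that is,}\qquad 1/K\approx(M\epsilon^\alpha)^{1/(3+\alpha)} .
\]
For $\alpha=1$ this is the friction $(M\epsilon)^{1/4}$ that \cite{jin,lilin} set by hand.

One obstacle remains. A nonconvex function can rise between two points at which its gradients agree, and $r_k$ does not detect this. We therefore also compute
\[
\tilde r_k=\frac{f(x_k)-f(x_{k-1})-\ip{g_{k-1}}{v_k}}{\|v_k\|^2}.
\]
If $v_k=0$, we set $r_k=\tilde r_k=0$.

\medskip
\noindent\textbf{Algorithm 1 (heavy ball with safeguarded secant momentum).} Choose $\gamma>0$, $\delta\in[0,1)$ and $x_0=x_1$, and set $\beta_1=\beta_2=0$. Iterate \eqref{hb} for $k\ge1$, with
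\begin{equation}\label{rule}
\beta_{k+1}=\mathrm{Proj}_{[0,1-\delta]}\Big(\big(1-\sqrt{\gamma\max\{r_k,\tilde r_k\}}\big)^2\Big),\qquad k\ge2 .
\end{equation}

Each iteration takes one gradient and one function value. If $f$ is convex, then $f(x_k)-f(x_{k-1})\le\ip{g_k}{v_k}$, so $\tilde r_k\le r_k$ and \eqref{rule} coincides with \eqref{original}.

\section{Convergence Analysis}
We assume that $f$ is twice continuously differentiable and satisfies the following conditions.

\smallskip
\noindent\textbf{Assumption 1}: $f(x_1)-\inf f\le\Delta$, with $0<\Delta<\infty$.

\noindent\textbf{Assumption 2}: $\|\nabla^2f(x)\|\le L$ for all $x$.

\noindent\textbf{Assumption 3}: $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\alpha$ for all $x,y$, with $0<\alpha\le1$.

\subsection{The Number of Nonstationary Iterates}
\begin{theorem}[Upper bound]\label{upper}
There are absolute constants $c_0,C>0$ with the following property. Suppose that Assumptions 1--3 hold, $\gamma L\le c_0$ and $0\le\delta\le c_0$. Then Algorithm 1 satisfies, for every $\epsilon>0$,
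\[
N(\epsilon)\le C\left(\frac{\sqrt{\Delta/\gamma}}{\epsilon}
+\frac{\Delta\,(M/\gamma^2)^{1/(3+\alpha)}}{\epsilon^{(6+\alpha)/(3+\alpha)}}
+\frac{\delta\Delta}{\gamma\epsilon^2}\right).
\]
\end{theorem}

Since the algorithm does not depend on $\epsilon$, the theorem controls the whole distribution of the gradient norms.

\begin{corollary}[Lipschitz Hessian]\label{cor}
In Theorem~\ref{upper}, let $\alpha=1$, $\delta=0$ and $\gamma=c_0/L$. Then $\sum_{k\ge1}\|\nabla f(x_k)\|^p<\infty$ for every $p>7/4$. Moreover, for every $n\ge1$,
\[
\frac1n\sum_{k=1}^n\|\nabla f(x_k)\|\le C\left(\frac{\Delta^{4/7}L^{2/7}M^{1/7}}{n^{4/7}}+\frac{\sqrt{L\Delta}\,(1+\ln n)}{n}\right).
\]
\end{corollary}

For comparison, the standard analysis of gradient descent gives summability for $p=2$ and an average of order $n^{-1/2}$.

If $M$ and $\alpha$ are known, function values can be avoided. Theorem~\ref{upper} remains true with $\min\{L,r_k+M\|v_k\|^\alpha\}$ in place of $\max\{r_k,\tilde r_k\}$, because the proof uses the rule only through \eqref{props} below.

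The proof treats slow and fast motion separately. Lemma~\ref{slow} shows that if the speed stays below $V$ for $K$ steps on each side of an iterate, and $MV^\alpha K^3\le1$, then the gradient there is $O(V/K)$. Thus the rule cannot hold the iterates back with unnecessary friction. Lemma~\ref{sharp} shows that at high speed an abrupt change of the gradient dissipates a definite amount of energy. Between such changes a large gradient steadily alters the velocity, and a potential function limits how long this can last.

\subsection{Sharpness}
\begin{theorem}[Lower bound]\label{lower}
Fix $\gamma,L,M,\Delta>0$ with $\gamma L\le1$, fix $\alpha\in(0,1]$, and let $\delta=0$. There is $c'>0$, depending on these parameters, such that for every sufficiently small $\epsilon$ some $f\in C^\infty(\RR^3)$ satisfies Assumptions 1--3 with $x_1=0$, and Algorithm 1 has
\[
\|\nabla f(x_k)\|>\epsilon\qquad\text{for all }1\le k\le c'\epsilon^{-(6+\alpha)/(3+\alpha)} .
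\]
\end{theorem}

The example is a straight valley with small bumps. The bumps drive a transverse oscillation at resonance, and the secant ratio responds to it with extra friction.

\begin{proposition}[The cap and the safeguard]\label{needed}
Fix $\gamma,L,M>0$ and $\alpha\in(0,1]$, and let $x_1=0$.
\begin{enumerate}
\item[(a)] Let $\delta,\Delta>0$. For every sufficiently small $\epsilon$, some $f\in C^\infty(\RR)$ satisfying Assumptions 1--3 gives $N(\epsilon)\ge\delta\Delta/(8\gamma\epsilon^2)$ under either \eqref{original} or \eqref{rule}.
\item[(b)] Let $\delta=0$ and use \eqref{original} in Algorithm 1. Some coercive $f\in C^\infty(\RR)$ satisfying Assumptions 2 and 3 gives $f'(x_k)=-1$ for all $k$ and $f(x_k)\to+\infty$.
\end{enumerate}
\end{proposition}

The appendices contain all proofs.

\section{Concluding Remarks}
A momentum rule derived for convex quadratics attains, with one safeguard, the optimal nonconvex exponent for Lipschitz Hessians. It does so at its own iterates and for all accuracies at once. Three questions remain. 1) Does Theorem~\ref{upper} hold for learning rates close to $1/L$? 2) Do small random perturbations give second-order stationarity at a similar rate? 3) How accurate must stochastic gradients be for the secant ratio to retain this behavior?

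\appendix
\section{Technical Lemmas}
Replacing $f$ by $\gamma f$ and the learning rate by $1$ leaves the iterates unchanged, and multiplies $L,M,\Delta,\epsilon$ by $\gamma$. We therefore take $\gamma=1$. Put $\sigma=\sqrt{c_0}\le1/16$. The constants $c,C$ do not depend on $\sigma$, whose value is fixed in Step 2 of Lemma~\ref{slow}. The iteration reads
\begin{equation}\label{vrec}
v_{k+1}=\beta_kv_k-g_k=v_k-a_kv_k-g_k .
\end{equation}

Let $H_k=\int_0^1\nabla^2f(x_{k-1}+tv_k)\,dt$. Then $w_k=H_kv_k$ and $\|H_k\|\le\sigma^2$. Taylor's formula gives $\tilde r_k\le\sigma^2/2$ and $\tilde r_k\le(r_k+M\|v_k\|^\alpha)/2$. For $k\ge2$ define $s_k=1-\sqrt{\beta_{k+1}}$. This is the larger of $\sqrt{\max\{r_k,\tilde r_k\}}$ and $1-\sqrt{1-\delta}$, so
\begin{equation}\label{props}
\max\{r_k,\tilde r_k\}\le s_k^2\le\sigma^2,\qquad
s_k\le\sqrt{r_k}+\sqrt{M\|v_k\|^\alpha}+\delta,\qquad
s_k\le a_{k+1}\le2s_k .
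\end{equation}
In particular, $\beta_k\ge7/8$ for $k\ge3$. We define the dissipation at step $k\ge3$ by
\[
\mu_k=(s_k+a_k)\|v_k\|^2 .
\]

\begin{lemma}[Energy]\label{energy}
We have $\sum_{k\ge1}\|g_k\|^2\le4\Delta$, $\ \sup_{k\ge3}\|v_k\|^2\le4\Delta$ and $\sum_{k\ge3}\mu_k\le C\Delta$.
\end{lemma}
\begin{proof}
Combine $\tilde r_{k+1}\le s_{k+1}^2$ with $\|v_{k+1}+g_k\|^2=\beta_k^2\|v_k\|^2$. For $k\ge1$ this gives
\begin{equation}\label{onestep}
2f(x_{k+1})+(1-2s_{k+1}^2)\|v_{k+1}\|^2+\|g_k\|^2\le2f(x_k)+\beta_k^2\|v_k\|^2 .
\end{equation}
For $k\ge3$ let
\[
E_k=2(f(x_k)-\inf f)+(1-2s_k^2-s_{k-1})\|v_k\|^2\ge\tfrac12\|v_k\|^2 .
\]
Since $\beta_1=\beta_2=0$, \eqref{onestep} gives $E_3+\|g_1\|^2+\|g_2\|^2\le2\Delta$. For $k\ge3$ we have $\beta_k^2\le1-s_{k-1}$, and \eqref{vrec} gives $\|v_k\|^2\le4\|v_{k+1}\|^2+4\|g_k\|^2$. Hence
\[
E_{k+1}-E_k\le-\|g_k\|^2-s_k\|v_{k+1}\|^2+2s_k^2\|v_k\|^2\le-\tfrac12\|g_k\|^2-\tfrac18s_k\|v_k\|^2 .
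\]
Summation proves the first two claims and $\sum_{k\ge3}s_k\|v_k\|^2\le16\Delta$. The last claim follows from $a_k\|v_k\|^2\le4s_{k-1}(\|v_{k-1}\|^2+\|g_{k-1}\|^2)$ and $v_2=-g_1$.
\end{proof}

The next lemma shows that once a unit of friction has accumulated, it has dissipated a fixed fraction of the mean square of $w_j$.

\begin{lemma}[One unit of friction]\label{unit}
Let $I\subset[3,\infty)$ be an interval of $\tau$ indices with $\sum_Is_j\le2$ and $\sum_I\sqrt{r_j}\ge1/2$. Then
\[
\frac1\tau\sum_I\|w_j\|^2\le C\sum_Is_j\|w_j\|^2 .
\]
\end{lemma}
\begin{proof}
Let $W^2$ denote the left side and let $U=\max_I\|v_j\|$. Both are positive, and $\tau\ge8$. We first show that $U\le C\tau^2W$.

For $j\in I$ let $\pi_j=\prod_{i\in I,\,i<j}\beta_i$ and $u_j=v_j/\pi_j$. Since $\sum_Ia_i\le5$ and $a_i\le1/8$, we have $c\le\pi_j\le1$. Also $u_{j+1}=u_j-g_j/\pi_{j+1}$. Let $l$ minimize $\|u_j\|$ over $I$. Since $\|g_j-g_l\|\le\tau W$ on $I$,
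\[
|j-l|\,(\|g_l\|-\tau W)\le\|u_j-u_l\|\le C\tau(\|g_l\|+\tau W)\qquad(j\in I).
\]
The left inequality gives $\|g_l\|\le\tau W+2\|u_j\|/|j-l|$ for $j\ne l$. The right one gives $U\le\|u_l\|+C\tau(\|g_l\|+\tau W)$. Thus, for an absolute constant $C'$,
\[
U\le C'\Big(\frac{\tau\|v_j\|}{|j-l|}+\tau^2W\Big)\qquad(j\in I,\ j\ne l).
\]
If $U>2C'\tau^2W$, it follows that $\|v_j\|\ge U|j-l|/(2C'\tau)$. H\"older's inequality then gives
\[
\tfrac12-\sigma\le\sum_{j\ne l}\sqrt{r_j}
\le C\sqrt{\frac\tau U}\Big(\sum_I\|w_j\|^2\Big)^{1/4}\Big(\sum_{j\ne l}|j-l|^{-2/3}\Big)^{3/4}
\le C\tau\sqrt{\frac WU}.
\]
So $U\le C\tau^2W$ in either case. Finally, $s_j\ge\sqrt{\|w_j\|/U}$, and Jensen's inequality gives
\[
\sum_Is_j\|w_j\|^2\ge U^{-1/2}\sum_I\|w_j\|^{5/2}\ge U^{-1/2}\tau W^{5/2}\ge cW^2.\qedhere
\]
\end{proof}

Call a pair $(K,V)$, with $K$ an integer and $V>0$, \emph{admissible} if
\[
K\ge400,\qquad MV^\alpha K^3\le1,\qquad\delta K\le1/20 .
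\]
Fix an index $k$ and put $H=H_k$. Multiplying \eqref{vrec} at step $j$ by $H_{j+1}$ gives
\begin{equation}\label{wrec}
w_{j+1}=w_j-Hg_j+z_j,\qquad g_{j+1}=g_j+w_{j+1},\qquad z_j=e_j-a_jw_j,
\end{equation}
where $e_j=\beta_j(H_{j+1}-H_j)v_j-(H_{j+1}-H)g_j$.

Suppose that $(K,V)$ is admissible, $U\ge V$, and $\|v_i\|\le U$ for $|i-k|\le n$. Corresponding points in the integrals defining $H_j$ and $H_{j+1}$ differ by $(1-t)v_j+tv_{j+1}$. Hence, for $k-n\le j<k+n$,
\begin{equation}\label{err}
\|H_{j+1}-H_j\|\le MU^\alpha\le\frac{U}{VK^3},\qquad
\|e_j\|\le\frac{U}{VK^3}\big(U+n\|g_j\|\big).
\end{equation}

\begin{lemma}[Slow motion]\label{slow}
If $\sigma$ is a sufficiently small absolute constant, there is an absolute constant $C_1\ge1$ such that the following holds. Let $(K,V)$ be admissible, let $k\ge K+3$, and suppose that $\|v_j\|\le V$ for $|j-k|\le K$. Then $\|g_k\|\le C_1V/K$.
\end{lemma}
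\begin{proof}
Divide all the vectors $v_j,g_j,w_j,e_j,z_j$ by $V$. This preserves \eqref{vrec}, \eqref{wrec} and the conclusion of Lemma~\ref{unit}. For $|j-k|\le K$, \eqref{props} and \eqref{err} give
\begin{equation}\label{facts}
\|v_j\|,\|w_j\|\le1,\qquad
\sqrt{\|w_j\|}\le s_j\le\sqrt{r_j}+\frac1{10K},\qquad
\|Hv_j\|\le\|w_j\|+K^{-2}.
\end{equation}
Put $B=|H|+K^{-2}\mathrm{Id}$, so that $\|B\|\le1$, and put $b_j=\|w_j\|^2+\|g_j\|_B^2$.

\smallskip
\emph{Step 1: indices at which $b_j$ is small.} Let $A=[l,l+n]\subset[k-K,k+K]$, with $2\le n\le K$. We claim that some $j$ with $l<j<l+n$ satisfies
\begin{equation}\label{goodtime}
b_j\le C\Big(\frac1n\sum_A\|w_i\|^2+n^{-4}\Big).
\end{equation}
Let $\omega_j=\|w_j\|+n^{-2}$. By \eqref{facts}, both $\|Bv_j\|$ and $s_j^2\|v_j\|$ are at most $2\omega_j$. Since $\|v_j\|_B^2\le\|v_j\|\|Bv_j\|$, we get $\|v_j\|_B\le2n\omega_j$ and $s_j\|v_j\|_B\le2\omega_j$. For $l<j\le l+n$ it follows that
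\[
a_j\|v_j\|_B\le2s_{j-1}\big(\|v_{j-1}\|_B+\|g_{j-1}\|_B\big)\le4\omega_{j-1}+2\sigma\big(\|g_j\|_B+\omega_j\big).
\]
Let $\psi_j=\min\{j-l,l+n-j\}/n$, $\ X^2=\sum_A\psi_j^2\|g_j\|_B^2$ and $\Omega^2=\sum_A\omega_j^2$. Substituting $g_j=v_j-v_{j+1}-a_jv_j$ and summing by parts gives
\[
X^2=\sum_{j=l+1}^{l+n}\ip{\psi_j^2g_j-\psi_{j-1}^2g_{j-1}}{Bv_j}-\sum_A\psi_j^2a_j\ip{Bg_j}{v_j}.
\]
Now use $|\psi_j-\psi_{j-1}|\le1/n$ and
\[
\psi_j^2g_j-\psi_{j-1}^2g_{j-1}=\psi_j\psi_{j-1}w_j+(\psi_j-\psi_{j-1})(\psi_jg_j+\psi_{j-1}g_{j-1}).
\]
With the bounds above, Cauchy--Schwarz yields $X^2\le2\Omega^2+CX\Omega+2\sigma X^2$. Hence $X\le C\Omega$ and $\sum_A\psi_j^2b_j\le C\Omega^2$. Since $\sum_A\psi_j^2\ge cn$, this proves \eqref{goodtime}.

\smallskip
\emph{Step 2: dissipation of the gradient differences.} Let $J\subset[k-K,k+K]$ be an interval and let $p<q$ be interior points of $J$. Put $\bar e=K^{-3}+K^{-2}\max_J\|g_j\|$. By \eqref{err}, $\|e_j\|\le\bar e$ for $p\le j\le q$. We claim that
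\begin{equation}\label{dissip}
\sum_{p\le j<q}\|w_j\|^{5/2}\le C\Big(b_p+b_q+\bar e\sum_J\|w_j\|+K\bar e^2\Big).
\end{equation}
Write $h_j=Hg_j$ and $\zeta_j=\bar e(\|w_j\|+\|h_j\|+\bar e)$, and define
\[
P_j=\|w_{j+1}\|^2+\ip{Hg_{j+1}}{g_j},\qquad
F_j=\ip{Hw_{j+1}}{w_{j+1}}+\ip{h_{j+1}}{h_j}.
\]
Neither quantity need be positive. By \eqref{wrec},
\begin{gather*}
P_{j+1}-P_j=\ip{w_{j+1}+w_{j+2}}{z_{j+1}},\qquad
F_{j+1}-F_j=\ip{H(w_{j+1}+w_{j+2})}{z_{j+1}},\\
F_j-\|h_j\|^2=\ip{Hw_{j+1}}{w_{j+1}+h_j}.
\end{gather*}
For $p\le j<q$, \eqref{wrec} also shows that $w_{j+1}$ and $w_{j+2}$ lie within $C(\sigma\|w_j\|+\|h_j\|+\bar e)$ of $w_j$. For small $\sigma$, therefore,
\[
\ip{w_{j+1}+w_{j+2}}{w_{j+1}}\ge\|w_j\|^2-C\|h_j\|^2-C\bar e^2 .
\]
Using $s_j\le a_{j+1}\le2s_j$ and $\|H\|\le\sigma^2$, we obtain
\begin{align}
P_{j+1}-P_j&\le-s_j\|w_j\|^2+Cs_j\|h_j\|^2+C\zeta_j,\label{Pstep}\\
|F_{j+1}-F_j|&\le C\sigma^2s_j(\|w_j\|^2+\|h_j\|^2)+C\zeta_j,\label{Fstep}\\
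\big|F_j-\|h_j\|^2\big|&\le C\sigma^2(\|w_j\|^2+\|h_j\|^2)+C\zeta_j.\label{Fh}
\end{align}

We must absorb the term $s_j\|h_j\|^2$ in \eqref{Pstep}. For an interval $I\subset[p,q)$ put
\[
D_I=\sum_Is_j\|w_j\|^2,\qquad Y_I=\sum_Is_j\|h_j\|^2,\qquad Z_I=\sum_I\zeta_j .
\]
Suppose that $\sum_Is_j\le2$, and let $i\in I$. By \eqref{Fstep} and \eqref{Fh}, every $j\in I$ satisfies
\[
F_j\le C\big(\|h_i\|^2+\sigma^2\|w_i\|^2+\sigma^2(D_I+Y_I)+Z_I\big).
\]
Insert this in \eqref{Fh}, multiply by $s_j$ and sum over $I$. For small $\sigma$ the term $C\sigma^2Y_I$ can be absorbed, and we get
\begin{equation}\label{Ybound}
Y_I\le C\big(\|h_i\|^2+\sigma^2\|w_i\|^2+\sigma^2D_I+Z_I\big).
\end{equation}

Suppose in addition that $\sum_Is_j\ge1$. Then $I$ has $\tau\ge1/\sigma$ elements. Let $t=\lfloor1/(2\sigma)\rfloor$. At least $\tau/2$ indices $i$ satisfy $[i,i+t]\subset I$. For each of them, sum the first equation of \eqref{wrec} over $[i,i+t)$ and use $h_{j+1}-h_j=Hw_{j+1}$. This gives
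\[
t\|h_i\|\le\|w_i\|+\|w_{i+t}\|+3\sigma\sum_{i\le j<i+t}\|w_j\|+t\bar e .
\]
After squaring and averaging over these $i$, we find one with
\[
\|h_i\|^2+\sigma^2\|w_i\|^2\le\frac{C\sigma^2}\tau\sum_I\|w_j\|^2+C\bar e^2 .
\]
By \eqref{facts} and $\tau\le3K$, we have $\sum_I\sqrt{r_j}\ge1/2$. Lemma~\ref{unit} and \eqref{Ybound} therefore give $Y_I\le C\sigma^2D_I+CZ_I$.

Starting from its right end, partition $I_0=[p,q)$ into intervals with $1\le\sum s_j\le2$. There may remain one interval with $\sum s_j<1$, which begins at $p$. On it we use \eqref{Ybound} with $i=p$. Summing \eqref{Pstep} now yields
\[
(1-C\sigma^2)D_{I_0}\le P_p-P_q+C\big(\|h_p\|^2+\|w_p\|^2+Z_{I_0}\big).
\]
Fix $\sigma$ so small that the earlier requirements hold and $C\sigma^2\le1/2$ here. We have $\|h_j\|^2\le\|g_j\|_B^2$ and
\[
P_j=\|w_{j+1}\|^2+\ip{Hg_j}{g_j}+\ip{w_{j+1}}{h_j},
\]
so $|P_j|\le C(b_j+\bar e^2)$ for $j=p,q$. Also $\|h_j\|\le\|w_j\|+\|w_{j+1}\|+\bar e$, so $Z_{I_0}\le C\bar e\sum_J\|w_j\|+CK\bar e^2$. Since $s_j\ge\sqrt{\|w_j\|}$, this proves \eqref{dissip}.

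\smallskip
\emph{Step 3: absorption.} Let $Q(m)=\sum_{|j-k|\le m}\|w_j\|^{5/2}$. Take integers $m\ge0$ and $n\ge2$ with $m+n\le K$, and put
\[
J=[k-m-n,k+m+n],\qquad\Lambda=\frac1n\sum_J\|w_j\|^2+n^{-4}.
\]
Step 1 provides $p\in(k-m-n,k-m)$ and $q\in(k+m,k+m+n)$ with $b_p,b_q\le C\Lambda$. By Cauchy--Schwarz, $\sum_J\|w_j\|\le2K\sqrt\Lambda$. Since $\|g_p\|\le K\sqrt{b_p}$, we obtain
\begin{equation}\label{gmax}
\max_J\|g_j\|\le CK\sqrt\Lambda .
\end{equation}
As $\sqrt\Lambda\ge K^{-2}$, this gives $\bar e\le C\sqrt\Lambda/K$. By \eqref{dissip}, $Q(m)\le C\Lambda$. Young's inequality, in the form $Cy^2/n\le2^{-6}y^{5/2}+C'n^{-5}$ for $y\ge0$, then gives
\[
Q(m)\le2^{-6}Q(m+n)+CKn^{-5}.
\]

Let $\Theta=\max_{0\le m\le K}(K-m)^5Q(m)$, and let $m$ attain the maximum. If $K-m\le3$, then $\Theta\le CK$, because $\|w_j\|\le1$. Otherwise take $n=\lfloor(K-m)/2\rfloor$. Then $K-m\le2(K-m-n)$ and $K-m\le3n$, so $\Theta\le\Theta/2+CK$. In both cases $Q(\lfloor K/2\rfloor)\le CK^{-4}$.

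Finally, take $m=0$ and $n=\lfloor K/2\rfloor$. Young's inequality gives $\Lambda\le Q(n)+CK^{-4}\le CK^{-4}$. By \eqref{gmax}, $\|g_k\|\le C/K$.
\end{proof}

For fast motion we need to know that a large value of $w_j$ cannot be isolated in time. This is a fact about linear recursions.

\begin{lemma}[No isolated peaks]\label{peak}
Let $H$ be symmetric with $\|H\|\le1$, and let $m\ge0$. Suppose that arbitrary sequences satisfy \eqref{wrec} for $-m\le j<m$, with $a_j\ge0$, $\sum a_j\le1/16$ and $\sum\|e_j\|\le E$. Then
\[
\sqrt{\|w_0\|}\le\frac C{m+1}\sum_{|j|\le m}\sqrt{\|w_j\|}+C\sqrt E .
\]
\end{lemma}
\begin{proof}
By projecting onto spectral subspaces, we may assume that $H\succeq0$ or $H\preceq0$.

Let $H\succeq0$. The homogeneous recursion, in which $z_j=0$, preserves the quadratic form
\[
\|w\|^2+\ip{Hg}{g-w}\ge\tfrac34\|w\|^2 .
\]
The forcing at step $j$ adds $(z_j,z_j)$ to the state $(w_{j+1},g_{j+1})$, and the form equals $\|z_j\|^2$ on this vector. Let $\tilde w$ be the homogeneous solution with the same state at time $-m$, and let $A=\max_{|j|\le m}\|w_j\|$. By superposition,
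\[
\|w_j-\tilde w_j\|\le2\sum_l\|z_l\|\le2E+A/8 .
\]
The relation $\tilde w_{j+1}+\tilde w_{j-1}=(2\,\mathrm{Id}-H)\tilde w_j$ implies $\tilde w_{j+i}+\tilde w_{j-i}=2T_i(\mathrm{Id}-H/2)\tilde w_j$, where $T_i$ is the Chebyshev polynomial. Here $\|T_i(\mathrm{Id}-H/2)\|\le1$. Choose $j$ with $\|w_j\|=A$, and choose the sign so that $|j\pm m|\le m$. For $0\le i\le m/2$ we get
\[
A\le2\|w_{j\pm i}\|+\|w_{j\pm2i}\|+8E+A/2 .
\]
Absorb $A/2$, take square roots and average over $i$.

Now let $H\preceq0$ and $1\le i\le m$. For $|j|<i$,
\[
-w_{j+1}+2w_j-w_{j-1}+|H|w_j=z_{j-1}-z_j .
\]
On an eigenspace of $|H|$ with eigenvalue $\lambda\ge0$, let $G$ be the Green function of the left side with zero boundary values at $\pm i$. Then
\[
w_j=\theta_j^-w_{-i}+\theta_j^+w_i+\sum_{l=-i}^{i-1}\big(G(j,l+1)-G(j,l)\big)z_l ,
\]
where $\theta_j^\pm\in[0,1]$ and $G\ge0$ by the maximum principle. The function $G(j,\cdot)$ vanishes at $\pm i$ and is convex on each side of $j$. Its slope drops by $1-\lambda G(j,j)\le1$ at $j$, so all its slopes lie in $[-1,1]$. As functions of $|H|$, all the coefficients therefore have operator norm at most one. Thus $A_i=\max_{|j|\le i}\|w_j\|$ satisfies
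\[
A_i\le\|w_{-i}\|+\|w_i\|+E+A_i/16 .
\]
Hence $\|w_0\|\le2(\|w_{-i}\|+\|w_i\|+E)$, which also holds for $i=0$. Take square roots and average over $0\le i\le m$.
\end{proof}

Given an admissible pair $(K,V)$, call an index $k\ge K+3$ \emph{sharp} if
\[
\|v_k\|>V\qquad\text{and}\qquad V\sqrt{r_k}>\max\{\|g_k\|,V/K\}.
\]

\begin{lemma}[Sharp indices dissipate energy]\label{sharp}
There is an absolute constant $\eta\in(0,1)$ such that every sharp index $k$ satisfies $\sum_{|j-k|\le K}\mu_j\ge\eta V\|v_k\|$.
\end{lemma}
\begin{proof}
Put $U=\|v_k\|$ and $\rho=\sqrt{r_k}$. Then $U>V$, $\rho>1/K$, $\|g_k\|<\rho V$ and $\|w_k\|=\rho^2U$. We will choose a small absolute constant $\kappa\le1/16$, and then $\eta\le1/64$. Let $T=\kappa V/(\rho U)\le K$. Suppose for a contradiction that $\sum_{|j-k|\le K}\mu_j<\eta VU$.

Let $S_n=\sum_{j=k-n}^{k+n-1}\|g_j\|$. We prove by induction that $S_n\le U/4$ for all integers $0\le n\le T$. This is trivial for $n=0$, so assume it for some $n\le T$.

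We first control the speed on $[k-n,k+n]$. Since $\|v_{i+1}\|\le\|v_i\|+\|g_i\|$, we have $\|v_j\|\ge3U/4$ for $k-n\le j\le k$. Every index with $\|v_i\|\ge U/2$ has $a_i\|v_i\|\le2\mu_i/U$, and these terms sum to at most $2\eta V\le U/4$. Summing \eqref{vrec} therefore gives $\|v_j-v_k\|\le U/2$, directly for $j<k$ and successively for $j=k+1,\dots,k+n$. Thus $U/2\le\|v_j\|\le2U$ for $|j-k|\le n$.

It follows that $\sum_{|j-k|\le n}a_j\le4\eta\le1/16$ and
\[
\Sigma:=\sum_{|j-k|\le n}\sqrt{\|w_j\|}\le\sum_{|j-k|\le n}\frac{\mu_j}{\|v_j\|^{3/2}}\le\frac{3\eta V}{\sqrt U}.
\]
By \eqref{err} with $2U$ in place of $U$,
\[
\sum_{j=k-n}^{k+n-1}\|e_j\|\le\frac{2U}{VK^3}(4nU+nS_n)\le\frac{9T\rho^3U^2}V=9\kappa\rho^2U .
\]
For $|j-k|\le n$, apply Lemma~\ref{peak} with center $j$ and radius $m_j=n-|j-k|$:
\begin{equation}\label{harn}
(m_j+1)\sqrt{\|w_j\|}\le C\Sigma+C(n+1)\rho\sqrt{\kappa U}.
\end{equation}
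If $n+1\le T$, the right side is at most $CV/\sqrt U$. Writing each $g_j-g_k$ as a sum of gradient differences, we then get
\[
S_{n+1}\le2(n+1)\|g_k\|+\sum_{|j-k|\le n}(m_j+1)\|w_j\|\le(2\kappa+C\eta)\frac{V^2}U\le\frac U4
\]
for small $\eta$. This completes the induction.

Now use \eqref{harn} with $n=\lfloor T\rfloor$ and $j=k$. Its left side is $(n+1)\rho\sqrt U$. Choose $\kappa$ so that $C\sqrt\kappa\le1/2$ in \eqref{harn}. Since $n+1>T$,
\[
\frac{\kappa V}{2\sqrt U}=\frac{T\rho\sqrt U}2\le C\Sigma\le\frac{3C\eta V}{\sqrt U}.
\]
This is false when $\eta$ is sufficiently small.
\end{proof}

\section{Proof of Theorem \ref{upper}}
We keep the normalization $\gamma=1$. Suppose that $(K,13V)$ is admissible. Then so is $(K,V)$, and sharp indices refer to the latter pair. We first prove
\begin{equation}\label{count}
N(13C_1V/K)\le CK(1+\Delta/V^2).
\end{equation}

\paragraph{A potential.} Let $\Pi$ be the projection onto the ball of radius $V$ about the origin, and let $\Psi(v)=v-\Pi v$. The map $\Psi$ is monotone and $1$-Lipschitz. Define
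\[
\hat g_k=\frac{g_k}{\max\{\|g_k\|,V/K\}},\qquad
\Phi_k=\ip{\hat g_{k-1}}{\Psi(v_k)},\qquad
\Gamma_k=\ip{\hat g_k}{\Psi(\beta_kv_k)-\Psi(v_{k+1})}.
\]
For $k\ge3$ we have $|\Phi_k|\le\|v_k\|\le2\sqrt\Delta$. Since $\beta_kv_k-v_{k+1}=g_k$, monotonicity gives $\Gamma_k\ge0$.

If $\max\{\|u\|,\|u'\|\}\ge6V$, then $\|\Pi u-\Pi u'\|\le\|u-u'\|/2$. Indeed, if both norms are at least $2V$, then at both points $\Pi$ is half the projection onto the ball of radius $2V$. Otherwise $\|u-u'\|\ge4V$. Since $\beta_k\ge7/8$, we conclude that
\begin{equation}\label{gain}
\Gamma_k\ge\tfrac12\ip{\hat g_k}{g_k}\ge\tfrac12(\|g_k\|-V/K)\qquad\text{if }\max\{\|v_k\|,\|v_{k+1}\|\}\ge7V .
\end{equation}

Next,
\[
\Phi_{k+1}-\Phi_k=-\Gamma_k+\ip{\hat g_k}{\Psi(\beta_kv_k)-\Psi(v_k)}+\ip{\hat g_k-\hat g_{k-1}}{\Psi(v_k)} .
\]
The last two terms vanish if $\|v_k\|\le V$. In general, $\|\hat g_k-\hat g_{k-1}\|\le2\|w_k\|/\max\{\|g_k\|,V/K\}$, so their sum is at most
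\[
a_k\|v_k\|+\frac{2r_k\|v_k\|^2}{\max\{\|g_k\|,V/K\}} .
\]
Consequently,
\begin{equation}\label{potstep}
\Phi_{k+1}-\Phi_k\le-\Gamma_k+2\mu_k/V\qquad\text{if $k\ge K+3$ is not sharp.}
\end{equation}

\paragraph{Blocks.} For $i\ge0$ let $\mathcal B_i=[3+iK,3+(i+1)K)$. For $i\ge1$ let $D_i$ be the sum of $\mu_j$ over $\mathcal B_{i-1}\cup\mathcal B_i\cup\mathcal B_{i+1}$. By Lemma~\ref{energy}, $\sum_iD_i\le C\Delta$. For $i\ge1$ put $G_i=\sum_{\mathcal B_i}\Gamma_k$ if $\mathcal B_i$ has no sharp index, and $G_i=0$ otherwise.

In the latter case, let $p\le q$ be the first and last sharp indices of $\mathcal B_i$. Since $\|g_q\|<V<\|v_q\|$, Lemma~\ref{sharp} gives
\[
D_i\ge\eta V^2,\qquad\Phi_{q+1}-\Phi_p\le2\|v_q\|+\|v_p\|\le\frac{3D_i}{\eta V}.
\]
Together with \eqref{potstep}, this shows that in both cases the increment of $\Phi$ across $\mathcal B_i$ is at most $-G_i+CD_i/V$. Therefore
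\begin{equation}\label{Gsum}
\sum_{i\ge1}G_i\le4\sqrt\Delta+C\Delta/V\le CV(1+\Delta/V^2).
\end{equation}

Call $\mathcal B_i$ exceptional if $i=0$, or $D_i\ge\eta V^2$, or $G_i\ge V$. There are at most $C(1+\Delta/V^2)$ exceptional blocks. These blocks and their neighbors contribute at most $CK(1+\Delta/V^2)$ indices to \eqref{count}.

Consider any remaining index $k\ge3$. Its block and the two adjacent blocks are not exceptional, so they contain no sharp index. If $\|v_k\|\ge7V$ and $\|g_k\|>13C_1V/K$, then $\Gamma_k\ge V/K$ by \eqref{gain}. By \eqref{Gsum}, there are at most $CK(1+\Delta/V^2)$ such indices.

If instead $\|v_k\|<7V$, put $\xi_j=\max\{\|v_j\|,7V\}$. We have
\[
-\|g_j\|-a_j\|v_j\|\le\|v_{j+1}\|-\|v_j\|\le\|g_j\| .
\]
The sequence $\xi_j$ changes only when \eqref{gain} applies, and it decreases only when $\|v_j\|>7V$. Thus
\[
|\xi_{j+1}-\xi_j|\le V/K+2\Gamma_j+\mu_j/V .
\]
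The $K$ steps on either side of $k$ lie in at most two blocks. Hence $\|v_j\|\le7V+V+4V+\eta V\le13V$ for $|j-k|\le K$. By Lemma~\ref{slow}, $\|g_k\|\le13C_1V/K$, so this index is not counted. This proves \eqref{count}.

\paragraph{Choice of scales.} Given $\epsilon>0$, put
\[
K_*=\min\big\{\sqrt\Delta/\epsilon,\ (M\epsilon^\alpha)^{-1/(3+\alpha)},\ 1/(20\delta)\big\},
\]
with $1/0=\infty$. If $K_*\ge400$, take $K=\lfloor K_*\rfloor$ and $V=K\epsilon/(13C_1)$. Since $13V\le K\epsilon$, the pair $(K,13V)$ is admissible. By \eqref{count} and $K^2\le\Delta/\epsilon^2$,
\[
N(\epsilon)\le C\Big(K+\frac\Delta{K\epsilon^2}\Big)\le\frac{C\Delta}{K_*\epsilon^2}.
\]
If $K_*<400$, the same bound follows from Lemma~\ref{energy}, which gives $N(\epsilon)\le4\Delta/\epsilon^2$. Replacing $\Delta,M,\epsilon$ by $\gamma\Delta,\gamma M,\gamma\epsilon$ proves the theorem.\qed

\section{Proof of Corollary \ref{cor}}
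The gradient norms tend to zero, so they have a nonincreasing rearrangement. By Theorem~\ref{upper}, fewer than $j$ of them exceed
\[
C\big(\Delta^{4/7}L^{2/7}M^{1/7}j^{-4/7}+\sqrt{L\Delta}\,j^{-1}\big)
\]
when $C$ is large enough. This quantity therefore bounds the $j$th largest. Summation gives both claims.\qed

\section{Proof of Theorem \ref{lower}}
We take $\gamma=1$, so that $L\le1$. After replacing $\epsilon$ by $2\epsilon$, it suffices to obtain $\|g_k\|\ge\epsilon$. In this proof $c$ and $C$ may depend on $L$. Let $K=\lceil A\epsilon^{-\alpha/(3+\alpha)}\rceil$, where $A\ge1$ will be chosen independently of $\epsilon$. Note that $K\to\infty$ as $\epsilon\to0$. We construct the trajectory first and the function afterwards.

\paragraph{The trajectory.} Identify $\RR^3$ with $\RR\times\mathbb C$. Let $\lambda=L/2$, choose $\theta$ with $2-2\cos\theta=\lambda$, and put
\[
y_k=\epsilon K^{-2}\min\{\max\{k-K,0\},K\}\,e^{\mathrm ik\theta}.
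\]
Start from $t_0=t_1=0$ and $\beta_1=\beta_2=0$. Writing $u_k=t_k-t_{k-1}$, define recursively
\begin{gather*}
x_k=(t_k,y_k),\qquad u_{k+1}=\beta_ku_k+\epsilon,\qquad f_k=-\epsilon t_k+\tfrac\lambda2|y_k|^2,\\
g_k=\big(-\epsilon,\ \beta_k(y_k-y_{k-1})-(y_{k+1}-y_k)\big),
\end{gather*}
and compute $\beta_{k+1}$ from these data by \eqref{rule}. Then \eqref{hb} holds, $\|g_k\|\ge\epsilon$, and $u_k\ge\epsilon$ for $k\ge2$.

The second component of $g_k$ is $\lambda y_k+\phi_k$, where
\[
\phi_k=-(y_{k+1}-2\cos\theta\,y_k+y_{k-1})-a_k(y_k-y_{k-1}).
\]
Thus $\phi_k=0$ for $k<K$, and for all $k$
\begin{equation}\label{phi}
|\phi_k|\le2\epsilon/K^2+2a_k\epsilon/K\le4\epsilon/K .
\end{equation}
It follows that $\|w_k\|\le9\epsilon/K$ and
\[
\tilde r_k\|v_k\|^2=\tfrac\lambda2|y_k-y_{k-1}|^2-\ip{\phi_{k-1}}{y_k-y_{k-1}}\le9\epsilon^2/K^2 .
\]
Hence $\max\{r_k,\tilde r_k\}\le9\epsilon/(Ku_k)\le9/K$. For $k\ge3$ we have $u_k\le2u_{k-1}$, and so, for large $K$,
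\begin{equation}\label{aup}
a_k\le9\sqrt{\epsilon/(Ku_k)}\le1/2 .
\end{equation}

For $3\le k\le K$ we have $\beta_k=1$, so $u_K=(K-2)\epsilon$. By \eqref{aup}, for $k\ge3$ we have $u_{k+1}\ge u_k/2$, and $u_{k+1}\ge u_k$ whenever $u_k\le K\epsilon/81$. Using \eqref{aup} and \eqref{phi} once more, we obtain
\begin{equation}\label{ulow}
u_k\ge K\epsilon/162,\qquad|\phi_k|\le C\epsilon/K^2\qquad(k\ge K).
\end{equation}

For $k>2K$ we now have $\|w_k\|\ge\lambda^{3/2}\epsilon/K-C\epsilon/K^2\ge c\epsilon/K$, while $\|v_k\|\le2u_k\le4u_{k+1}$. Therefore
\[
a_{k+1}u_{k+1}\ge\sqrt{r_k}\,u_{k+1}\ge c\sqrt{\epsilon u_{k+1}/K}.
\]
After time $2K+1$, the sequence $u_k$ thus decreases whenever it exceeds a fixed multiple of $K\epsilon$. It never increases by more than $\epsilon$ in one step. Hence $u_k\le C_2K\epsilon$ for all $k$, where $C_2$ depends only on $L$. Put $T=\lfloor\Delta/(2C_2K\epsilon^2)\rfloor$, so that $\epsilon t_T\le\Delta/2$.

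\paragraph{The function.} Fix a smooth nondecreasing function $\varphi\le1$ that equals $t$ for $t\le0$ and is constant for $t\ge1$. Fix a smooth function $\chi$ on $\RR^3$, supported in the unit ball, with $\chi(0)=1$. Let $R=K\epsilon/400$. For $x=(t,y)$ define
\[
f(x)=-\epsilon\big(t_T+\varphi(t-t_T)\big)+\frac\lambda2|y|^2+\sum_{k=K}^T\ip{(0,\phi_k)}{x-x_k}\,\chi\Big(\frac{x-x_k}R\Big).
\]
By \eqref{ulow}, the summands have disjoint supports, and the $k$th support contains no iterate other than $x_k$. Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for $k\le T$. Algorithm 1 applied to $f$ therefore produces $x_1,\dots,x_T$.

By \eqref{ulow}, the sum is bounded by $C\epsilon^2/K$, its second derivative by $CK^{-3}$, and its third derivative by $CK^{-3}/R$. Its Hessian is therefore $\alpha$-H\"older with constant at most $CK^{-3}R^{-\alpha}\le CA^{-3}$. Choose $A$ so that this is at most $M/2$. The first term of $f$ adds only $O(\epsilon)$ to the norm and to the H\"older constant of the Hessian. So Assumptions 2 and 3 hold for small $\epsilon$.

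Moreover, $f(x_1)=0$ and $\inf f\ge-\Delta/2-\epsilon-C\epsilon^2/K$, which gives Assumption 1 for small $\epsilon$. Finally,
\[
T\ge c'\epsilon^{-2+\alpha/(3+\alpha)}=c'\epsilon^{-(6+\alpha)/(3+\alpha)},
\]
as required.\qed

\section{Proof of Proposition \ref{needed}}
(a) With $\varphi$ as above and $t_*=\Delta/(4\epsilon)$, let $f(t)=-2\epsilon(t_*+\varphi(t-t_*))$. Assumptions 1--3 hold for small $\epsilon$. As long as $x_k\le t_*$, the gradient is $-2\epsilon$. Since $\beta_k\le1-\delta$, the steps are then at most $2\gamma\epsilon/\delta$. Hence at least $\delta t_*/(2\gamma\epsilon)=\delta\Delta/(8\gamma\epsilon^2)$ iterates have gradient norm $2\epsilon$.

(b) If every gradient equals $-1$, rule \eqref{original} gives $\beta_k=1$ and $v_k=(k-2)\gamma$ for $k\ge3$. Let $x_k$ be the resulting sequence. Take a smooth $\chi\ge0$ with compact support in $(0,1)$ and integral $2$, and define
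\[
f(0)=0,\qquad f'(t)=-1+\sum_{k\ge k_0}\chi\Big(\frac{t-x_{k-1}}{v_k}\Big).
\]
Then $f'(x_k)=-1$ for all $k$, so the method does produce this sequence. Since $|f''|\le C/v_{k_0}$ and $|f'''|\le C/v_{k_0}^2$, Assumptions 2 and 3 hold for large $k_0$.

For $k\ge k_0$ we have $f(x_k)=f(x_{k-1})+v_k$, so $f(x_k)$ grows quadratically in $k$. On $[x_{k-1},x_k]$ we have $f\ge f(x_{k-1})-v_k$, which also tends to infinity. Since $f(t)=-t$ for $t\le0$, the function is coercive.\qed

\end{document}
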